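\documentclass[a4paper,twocolumn,superscriptaddress]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\def\Tr{\operatorname{Tr}}
\def\Ad{\operatorname{Ad}}
\def\>{\rangle}
\def\<{\langle}
\def\id{\mathsf{id}}
\def\one{\mathds{1}}
\def\sH{\mathcal{H}}
\def\mN{\mathcal{N}}
\def\mM{\mathcal{M}}
\def\mL{\mathcal{L}}
\def\mD{\mathcal{D}}
\def\mU{\mathcal{U}}
\def\mC{\mathcal{C}}
\def\mE{\mathcal{E}}
\def\mI{\mathcal{I}}
\def\mP{\mathcal{P}}
\def\mW{\mathcal{W}}
\def\mX{\mathcal{X}}
\def\sA{\mathsf{A}}
\def\sF{\mathsf{F}}
\def\sK{\mathsf{K}}
\def\sL{\mathsf{L}}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle #1|}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Divisibility without memorylessness: which quantum dynamical semigroups\\ arise from a Hamiltonian bounded from below}
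\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask when an information-decreasing evolution of a finite-dimensional system is the exact reduced dynamics of a stable model, that is, of a time-independent Hamiltonian bounded from below and an initially uncorrelated environment described by a density operator. For semigroups we give the complete answer. A stable model exists on a finite initial interval if and only if the noise can be written as collisions occurring at a state-independent rate. One exists from a positive time onward if and only if there is a faithful stationary state, and one exists for all times if and only if both conditions hold. Generic Lindblad equations are therefore exact, although necessarily at infinite mean energy. We also realize every bounded, continuously driven Lindblad equation whose canonical rates are all bounded away from zero. In contrast, no stable model satisfies the multi-time Markov property with a continuous Lindblad generator, unless there is no dissipation.
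\end{abstract}

\maketitle

\section{Introduction}

Master equations without memory are the working language of the theory of open quantum systems. The best known are those generating a semigroup~\cite{GKS,Lindblad76}, but the rates and the Hamiltonian may also depend on time. What all these evolutions share is \textit{divisibility}: the state at a later time is obtained by applying a quantum channel to the state at an earlier time~\cite{RHP}. Developing an idea of Breuer, Laine, and Piilo~\cite{BLP}, Buscemi and Datta~\cite{BD} gave this property an operational meaning. They proved that an evolution is divisible exactly when no ensemble of states, possibly correlated with an ancilla, ever becomes easier to guess. They also linked divisibility to the absence of memory, by noting that a divisible evolution can be imitated by collisions with a fresh environment at each step.

In discrete time, Stinespring's theorem supplies a microscopic model for any sequence of channels, and nothing more needs to be said. In continuous time one would like the model to be an isolated physical system,
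\begin{equation}\label{eq:model}
\mN^t(\rho)=\Tr_E\!\left[e^{-iHt}(\rho\otimes\sigma_E)e^{iHt}\right],
\end{equation}
whose Hamiltonian $H$ does not depend on time and is bounded from below. We call such a model \textit{stable}. Can information decrease monotonically, and exactly according to a given master equation, in a stable model? If it can, is the process then really free of memory?

Without the lower bound on $H$, every semigroup has the form~\eqref{eq:model}. The standard constructions~\cite{Davies,HP,Gregoratti} use a white-noise field whose spectrum is the whole real line. Bounded Hamiltonians cannot produce a dissipative semigroup~\cite{vomEnde1}. Other evolutions have been obtained approximately~\cite{Amato}, with time-dependent Hamiltonians~\cite{Dive,vomEnde2}, or with a clock in an improper state~\cite{BFH}. For Hamiltonians bounded from below, Khalfin's theorem~\cite{Khalfin} forbids the exponential decay of a survival probability, also in open systems~\cite{Beau}. It is therefore often said that Lindblad equations can only be approximations. Burgarth and Facchi~\cite{BF} showed that this is too hasty, by obtaining exactly exponential dephasing from a positive Hamiltonian. To our knowledge, it has not been determined which other master equations can be obtained in this way.

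Here we solve this problem for all semigroups on finite-dimensional systems. There are exactly two obstructions. One is Khalfin's, and acts at long times. The other is algebraic and acts at arbitrarily short times: it excludes, for instance, the textbook equation for a qubit relaxing at finite temperature without pure dephasing. Generic semigroups escape both. Our construction also applies to time-dependent evolutions, divisible or not, under a nondegeneracy condition on the noise. The second question has the opposite answer. Whenever a stable model follows a Lindblad equation with a continuous generator and nonzero dissipation, it retains a memory that interventions on the system can reveal.

Section~\ref{sec:models} fixes the notation and defines stable models. Section~\ref{sec:collisions} introduces Poissonian generators and the memoryless property. Section~\ref{sec:clocks} develops the construction, which is based on clocks of positive energy. The main results are stated and proved in Section~\ref{sec:hom} for semigroups, in Section~\ref{sec:inhom} for time-dependent evolutions, and in Section~\ref{sec:memory} for the memoryless property. Section~\ref{sec:discussion} compares them with earlier work and describes their limits.

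\section{Stable microscopic models}\label{sec:models}

The system has a Hilbert space $\sH_S$ of finite dimension $d$, and $\sL(\sH_S)$ denotes the operators on it. A \textit{channel} is a completely positive trace-preserving map on $\sL(\sH_S)$. We write $\Ad K$ for the map $\rho\mapsto K\rho K^\dag$, $\mM^*$ for the Heisenberg-picture dual of $\mM$, and $\|\mM\|$ for the diamond norm. A \textit{dynamical mapping} is a continuous family of channels $(\mN^t)_{t\ge0}$ with $\mN^0=\id$.

\begin{definition}[Stable models]
A \emph{stable model} consists of a separable Hilbert space $\sH_E$, a density operator $\sigma_E$ on it, and a self-adjoint operator $H$ on $\sH_S\otimes\sH_E$ that is bounded from below. The model \emph{reproduces} a dynamical mapping on a set of times $I$ if Eq.~\eqref{eq:model} holds for all $t\in I$ and all states $\rho$.
\end{definition}

Adding a constant to $H$ and an inert purifying system to $E$, we may always assume that $H\ge0$ and $\sigma_E=|\Omega\>\<\Omega|$. The operator
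\begin{equation}\label{eq:f}
f(t):=\<\Omega|e^{-iHt}|\Omega\>\in\sL(\sH_S),\qquad t\in\mathbb{R},
\end{equation}
is then the Fourier transform of an operator-valued probability measure on $[0,\infty)$. It satisfies $f(-t)=f(t)^\dag$, and it is one of the Kraus operators of the channel~\eqref{eq:model}.

We write $\kett{K}$ for an operator $K$ regarded as a Hilbert-Schmidt vector. The Choi matrix of $\mM=\sum_a\Ad K_a$ is $J(\mM)=\sum_a\kett{K_a}\bbra{K_a}$, and $J$ extends linearly to all maps. The inequality $\mM\le\mM'$ means that $\mM'-\mM$ is completely positive, i.e., $J(\mM)\le J(\mM')$. The \textit{Kraus space} $\sK(\mM)$ is the span of the $K_a$, which is the range of $J(\mM)$.

For a subspace $\sA\subseteq\sL(\sH_S)$, let $\sF(\sA)$ be the compact convex set of channels with $\sK(\mM)\subseteq\sA$. Such a channel is \textit{interior} if $\sK(\mM)=\sA$. A \textit{direction} is a real linear combination of differences of elements of $\sF(\sA)$. On a compact set of interior channels, the Choi matrices restricted to $\sA$ are uniformly positive definite. Hence there are $r,c>0$ such that every $\mD$ in the set satisfies
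\begin{equation}\label{eq:interior}
\mD+\mX\in\sF(\sA),\qquad \mD\ge c\,\mM,
\end{equation}
for all directions $\mX$ with $\|\mX\|\le r$ and all $\mM\in\sF(\sA)$.

\section{Collisions and the memoryless property}\label{sec:collisions}

A \textit{Lindblad generator}~\cite{GKS,Lindblad76} is a map of the form
\begin{equation}\label{eq:lindblad}
\begin{split}
\mL(\rho)&=G\rho+\rho G^\dag+\sum_kL_k\rho L_k^\dag,\\
G&=-iH_0-\tfrac12R,\qquad R=\sum_kL_k^\dag L_k,
\end{split}
\end{equation}
with $H_0$ Hermitian. We put $u_t=e^{-iH_0t}$ and $\mU^t=\Ad u_t$. The \textit{canonical rates} of $\mL$ are the $d^2-1$ eigenvalues of the compression of $J(\mL)$ to the traceless operators. They all vanish exactly when $\mL$ is \textit{Hamiltonian}, i.e., $\mL=-i[H_0,\cdot\,]$ for some $H_0$. A \textit{faithful stationary state} is a state $\sigma>0$ with $\mL(\sigma)=0$.

In the representation~\eqref{eq:lindblad}, jumps occur at the rate $\Tr[\rho R]$, which in general depends on the state. The generators for which this dependence can be removed will be central.

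\begin{definition}[Poissonian generators]
A Lindblad generator is \emph{Poissonian} if it can be written as
\begin{equation}\label{eq:poisson}
\mL=-i[H_0,\cdot\,]+\Gamma(\mC-\id),
\end{equation}
with $H_0$ Hermitian, $\Gamma>0$, and $\mC$ a channel.
\end{definition}

This describes free motion interrupted, at the times of a Poisson process, by collisions $\mC$. The following test involves only linear algebra. Its converse will follow from Proposition~\ref{prop:hom}.

\begin{lemma}\label{lem:span}
The generator~\eqref{eq:lindblad} is Poissonian if
\begin{equation}\label{eq:span}
R\in\operatorname{span}\{\one,L_k,L_k^\dag\}_k .
\end{equation}
\end{lemma}

\begin{proof}
Since $R$ is Hermitian, $R=a\one+\sum_k(\bar b_kL_k+b_kL_k^\dag)$ with $a$ real. Replacing $L_k$ with $L_k'=L_k-b_k\one$ leaves $\mL$ unchanged after a redefinition of $H_0$, and $\sum_kL_k'^\dag L'_k=\Gamma\one$ with $\Gamma=a+\sum_k|b_k|^2$. If $\Gamma>0$, take $\mC=\Gamma^{-1}\sum_k\Ad L'_k$. If $\Gamma=0$, then $\mL$ is Hamiltonian, and Eq.~\eqref{eq:poisson} holds with $\mC=\id$ and any rate.
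\end{proof}

\subsection{The memoryless property}

Let $(\mL_t)$ be a continuous family of Lindblad generators, and let the channels $\mN^{t,s}$ solve $\partial_t\mN^{t,s}=\mL_t\circ\mN^{t,s}$ with $\mN^{s,s}=\id$. The mapping $\mN^t=\mN^{t,0}$ is divisible, and is thus completely information decreasing in the sense of Ref.~\cite{BD}.

This is a statement about observations made at a single time. If the environment really were renewed after each collision, the same propagators would also describe what happens after the experimenter intervenes. This stronger requirement is known as the quantum regression formula, or the multi-time Markov property~\cite{Lindblad79,Pollock}.

\begin{definition}[Memoryless models]\label{def:memoryless}
Put $\mW^t=\Ad e^{-iHt}$. A model is \emph{memoryless on $[0,T]$ with generator $(\mL_t)$} if
\begin{multline}\label{eq:regression}
\Tr_E\!\left[\mI_n\mW^{t_n-t_{n-1}}\cdots\mI_1\mW^{t_1}(\rho\otimes\sigma_E)\right]\\
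=\mI_n\,\mN^{t_n,t_{n-1}}\cdots\mI_1\,\mN^{t_1,0}(\rho)
\end{multline}
for all $n$, all times $0\le t_1\le\dots\le t_n\le T$, all states $\rho$, and all quantum operations $\mI_1,\dots,\mI_n$ acting on the system alone.
\end{definition}

Quantum operations span the space of all linear maps on $\sL(\sH_S)$. Equation~\eqref{eq:regression} therefore extends to arbitrary linear maps $\mI_j$.

\section{Clocked families of channels}\label{sec:clocks}

Our models combine the clock of Howland~\cite{Howland} with the programmable processor of Nielsen and Chuang~\cite{NC}. A \textit{clock} is a unit vector $\xi$ in a separable Hilbert space $\sH_C$, evolving freely as $\xi_t=e^{-iht}\xi$ with $h\ge0$.

\begin{definition}
A family of channels $(\Theta^t)_{t\in\mathbb{R}}$ is \emph{clocked} if there are a clock and a fixed channel $\mP$ from $SC$ to $S$, called the processor, such that
\[
\Theta^t(\rho)=\mP(\rho\otimes|\xi_t\>\<\xi_t|)\quad\text{for all $t$ and $\rho$.}
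\]
\end{definition}

\begin{lemma}\label{lem:hamiltonian}
If $(\Theta^t)$ is clocked and $\Theta^0=\id$, then for every Hermitian $H_0$ a stable model reproduces $\Theta^t\circ\mU^t$ for all $t\ge0$. If the energy of the clock has a finite $N$th moment, so does the energy of every initial state $\rho\otimes\sigma_E$.
\end{lemma}

\begin{proof}
Let $W:\sH_S\otimes\sH_C\to\sH_S\otimes\sH_E$ be a Stinespring isometry of $\mP$. Since $\Theta^0=\id$, there is a unit vector $\Omega$ such that $W(\psi\otimes\xi)=\psi\otimes\Omega$ for all $\psi$. Define
\[
H=W(H_0\otimes\one+\one\otimes h)W^\dag
\]
on the range of $W$, and $H=0$ on its orthogonal complement. This operator is self-adjoint and bounded from below, and $e^{-iHt}(\psi\otimes\Omega)=W(u_t\psi\otimes\xi_t)$. Both claims follow.
\end{proof}

One elementary clock will suffice. On $L^2([0,\infty),dk)$, let $h$ be multiplication by $k$, and for $s>0$ let $\xi(k)=\sqrt{2s}\,e^{-sk}$. Its $N$th energy moment is $N!/(2s)^N$, and
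\[
1-|\<\xi|\xi_t\>|^2=\frac{t^2}{t^2+4s^2}.
\]
A measurement of the position $x$ conjugate to $k$ in the state $\xi_t$ has a Cauchy distribution of width $s$ centered at $t$. For a bounded measurable family $\Theta$, we denote the corresponding average by
\[
(C_s\Theta)^t:=\frac1\pi\int\frac{s}{s^2+(x-t)^2}\,\Theta^x\,dx .
\]
We use three ways of producing clocked families.

\textit{Smoothing.} Let $\mu$ be a probability measure on $(0,\infty)$, and let $\Psi_s^x$ be channels depending measurably on $(s,x)$. Then $\int C_s\Psi_s\,d\mu(s)$ is clocked. The clock is $\xi(s,k)=\sqrt{2s}\,e^{-sk}$ in $L^2(d\mu\,dk)$, and the processor measures $s$ and $x$ and applies $\Psi_s^x$. The $N$th energy moment is $\int N!(2s)^{-N}d\mu(s)$.

\textit{Mixing.} A countable convex combination $\sum_jp_j\Theta_j$ of clocked families is clocked. The clock is $\bigoplus_j\sqrt{p_j}\,\xi_j$, and the processor starts by measuring $j$.

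\textit{Switching.} If $\Theta$ is clocked, then so is
\begin{equation}\label{eq:switch}
w(t)\Theta^t+(1-w(t))\,\id,\quad w(t)=\Big(\frac{t^2}{t^2+\delta^2}\Big)^{m},
\end{equation}
for every $\delta>0$ and every integer $m\ge1$. To see this, adjoin $m$ elementary clocks with $s=\delta/2$. The processor tests whether each of them is orthogonal to its initial state. If all are, it runs the processor of $\Theta$, and otherwise it leaves the system alone. Switching preserves the finiteness of energy moments.

Smoothing by itself gives only approximations, since none of these clocks is perfectly sharp. The next lemma shows that the errors can be cancelled exactly by using sharper clocks with small probability.

\begin{lemma}\label{lem:exact}
Let $(\Theta^t)_{t\in\mathbb{R}}$ be a family in $\sF(\sA)$, and let $\mD\in\sF(\sA)$ be interior.
\begin{enumerate}
\item If $\Theta$ is uniformly continuous, then $(1-\epsilon)\Theta+\epsilon\mD$ is clocked for every $\epsilon\in(0,1)$.
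\item If $\Theta$ is smooth, has bounded derivatives of all orders, and stays in a compact set of interior channels, then for every $N\ge1$ it is clocked by a clock with finite $N$th energy moment.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We iterate as in the proof of the open mapping theorem. As $s\to0$, $C_s\Theta$ converges uniformly to $\Theta$. By Eq.~\eqref{eq:interior}, for small $s_0$ the family
\[
\Theta_1:=\mD+\frac{2(1-\epsilon)}{\epsilon}(\Theta-C_{s_0}\Theta)
\]
lies in $\sF(\sA)$. It is uniformly continuous, and
\[
(1-\epsilon)\Theta+\epsilon\mD=(1-\epsilon)C_{s_0}\Theta+\epsilon\,\frac{\Theta_1+\mD}{2}.
\]
Apply the same step to $\Theta_1$ with $\epsilon=1/2$, and continue. The remainders are channels with weights tending to zero, so that
\[
(1-\epsilon)\Theta+\epsilon\mD=(1-\epsilon)C_{s_0}\Theta+\epsilon\sum_{n\ge1}2^{-n}C_{s_n}\Theta_n .
\]
The right-hand side is clocked, by smoothing and mixing.

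(2) The operators $C_s$ form a semigroup with $\partial_sC_s\Theta=-C_s\Lambda\Theta$, where
\[
(\Lambda\Theta)^t=\frac1\pi\int_0^\infty\frac{2\Theta^t-\Theta^{t+y}-\Theta^{t-y}}{y^2}\,dy .
\]
Each $\Lambda^j\Theta$ with $j\ge1$ is a bounded smooth family of directions, with bounded derivatives. Taylor's formula for $s\mapsto C_s\Theta$ around $s=\delta$, evaluated at $s=0$, reads
\[
\Theta=C_\delta\sum_{j=0}^N\frac{\delta^j}{j!}\Lambda^j\Theta+\int_0^\delta\frac{s^N}{N!}\,C_s\Lambda^{N+1}\Theta\,ds .
\]
Fix $M$ so large that $\Psi':=\mD+M^{-1}\Lambda^{N+1}\Theta$ lies in $\sF(\sA)$. Put $p=M\delta^{N+1}/(N+1)!$ and
\[
\Psi:=\frac1{1-p}\Big(\sum_{j=0}^N\frac{\delta^j}{j!}\Lambda^j\Theta-p\mD\Big).
\]
The difference $\Psi-\Theta$ is a direction of size $O(\delta)$, uniformly in $t$. So $p<1$ and $\Psi$ lies in $\sF(\sA)$ if $\delta$ is small. Taylor's formula becomes
\[
\Theta=(1-p)\,C_\delta\Psi+\int_0^\delta M\frac{s^N}{N!}\,C_s\Psi'\,ds .
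\]
This is a smoothing with a probability measure $\mu$ for which $\int s^{-N}d\mu<\infty$.
\end{proof}

A dynamical mapping starts at the identity, which is not interior unless $\sA$ is one-dimensional. It may also approach the boundary of $\sF(\sA)$, as $t\to0$, at different speeds in different directions. The following lemma deals with this singular point.

\begin{lemma}\label{lem:origin}
Let $(\mM^t)_{t\ge0}$ be a uniformly continuous dynamical mapping in $\sF(\sA)$, and let $\mD\in\sF(\sA)$ be interior. Suppose that
\begin{enumerate}
\item $\mM^t\ge c\,\min(t,1)^m\,\mD$ for all $t\ge0$, for some $c\in(0,1]$ and some integer $m\ge1$;
\item $\mM^t\ge(1-o(1))\,\id$ as $t\to0$.
\end{enumerate}
Then the family $(\mM^{|t|})_{t\in\mathbb{R}}$ is clocked.
\end{lemma}

\begin{proof}
Extend all functions of $t$ evenly, and put $\tau(t)=\min(|t|,1)^m$. By Eq.~\eqref{eq:interior}, $\mD$ dominates a positive multiple of $\id$. The two hypotheses therefore give a function $\nu$, nondecreasing in $|t|$ and tending to zero as $t\to0$, such that
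\[
\mM^t\ge(1-\nu(t))\,\id,\qquad \tau^2/4\le\nu,\qquad \sup\nu<1 .
\]

We first build a mixture of switches that opens faster than $\nu$ grows. Choose $\eta\in(0,1)$ with $(1-\eta)^2\ge\sup\sqrt\nu$, and put $p_0=1-\eta$ and $p_j=\eta2^{-j}$ for $j\ge1$. Choose times $t_0>t_1>\cdots$ tending to zero with $\sqrt{\nu(t_j)}\le(1-\eta)p_{j+1}$. Let $w_j$ be the function in Eq.~\eqref{eq:switch} with $\delta=\delta_j\le1$, where $\delta_j$ is so small that $w_j(t)\ge1-\eta$ for $|t|\ge t_j$. The function
\[
\omega:=\sum_jp_jw_j
\]
is uniformly continuous, vanishes at zero, and satisfies $\omega\ge\sqrt\nu\ge\tau/2$. Indeed, the term $j=0$ gives $\omega\ge\sqrt\nu$ for $|t|\ge t_0$, and the term $j+1$ gives it for $t_{j+1}\le|t|<t_j$.

Next, put $\epsilon_j=c\,\delta_j^{2m}/4$ and $\beta:=\sum_jp_j\epsilon_jw_j$. Since $w_j\le\delta_j^{-2m}\tau^2$,
\[
\beta\le\frac c4\tau^2\le\frac c2\,\omega\tau\le\frac\omega2 .
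\]
Averaging the inequalities $\mM^t\ge(1-\omega^2)\,\id$ and $\mM^t\ge c\tau\mD$, with weights $1/(1+\omega)$ and $\omega/(1+\omega)$, we obtain
\[
\mM^t\ge(1-\omega)\,\id+\beta\mD .
\]
Consequently,
\[
\Theta^t:=\frac{\mM^t-(1-\omega)\,\id-\beta\mD}{\omega-\beta}\quad(t\ne0),\qquad\Theta^0:=\id,
\]
is a family in $\sF(\sA)$. It is uniformly continuous outside any neighborhood of zero. Since $\|\mM^t-\id\|\le2\nu\le2\omega^2$, we also have
\[
\|\Theta^t-\id\|\le\frac{2\omega^2+2\beta}{\omega/2}\le4\omega+2\tau ,
\]
which tends to zero with $t$. Thus $\Theta$ is uniformly continuous on $\mathbb{R}$.

By Lemma~\ref{lem:exact}(1), each family $\Theta_j=(1-\epsilon_j)\Theta+\epsilon_j\mD$ is clocked. By switching and mixing, so is
\begin{multline*}
\sum_jp_j\big[w_j\Theta_j+(1-w_j)\,\id\big]\\
=(\omega-\beta)\Theta+\beta\mD+(1-\omega)\,\id ,
\end{multline*}
and this family equals $\mM$.
\end{proof}

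\section{The homogeneous case}\label{sec:hom}

Our first main result is the following classification.

\begin{proposition}[Homogeneous case]\label{prop:hom}
Let $\mL$ be a Lindblad generator on a finite-dimensional system, and let $0<T<\infty$. There is a stable model reproducing the semigroup $e^{t\mL}$
\begin{enumerate}
\item on $[0,T]$, if and only if $\mL$ is Poissonian, or equivalently if and only if condition~\eqref{eq:span} holds;
\item on $[T,\infty)$, if and only if $\mL$ has a faithful stationary state;
\item on $[0,\infty)$, if and only if $\mL$ is Poissonian and has a faithful stationary state.
\end{enumerate}
In case (2), for any given $N$, the model can be chosen so that the energy of every initial state has a finite $N$th moment.
\end{proposition}

The proof rests on three lemmas. The first is the obstruction at short times, and does not use the semigroup law.

\begin{lemma}\label{lem:short}
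Suppose that $\mN^t=\id+t\mL+O(t^2)$ as $t\to0$, with $\mL$ as in Eq.~\eqref{eq:lindblad}. If a stable model reproduces $\mN^t$ on some interval $[0,T]$, then condition~\eqref{eq:span} holds.
\end{lemma}

\begin{proof}
Let $B$ be a Hermitian operator with $\Tr B=0$ and $\Tr[BL_k]=0$ for all $k$. These operators form the orthogonal complement, among Hermitian operators, of the real span of $\one$, $L_k+L_k^\dag$, and $i(L_k-L_k^\dag)$. It therefore suffices to show that $\Tr[BR]=0$.

Take an orthonormal basis $\{|a\>\}$ of $\sH_E$, and let $K_a(t)=\<a|e^{-iHt}|\Omega\>$ be the Kraus operators of the model. For Hermitian $X$, define the vector
\[
v_X(t):=\sum_a\Tr[XK_a(t)]\,|a\>\in\sH_E .
\]
It is continuous in $t$, and $\<v_Y(t)|v_X(t)\>=\bbra{X}J(\mN^t)\kett{Y}$ for $t\in[0,T]$. Now $J(\id)=\kett{\one}\bbra{\one}$ and
\[
J(\mL)=\kett{G}\bbra{\one}+\kett{\one}\bbra{G}+\sum_k\kett{L_k}\bbra{L_k}.
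\]
Hence, as $t\downarrow0$,
\begin{align*}
\|v_B(t)\|^2&=O(t^2),\\
\<v_\one(t)|v_B(t)\>&=t\,d\Tr[BG]+O(t^2).
\end{align*}
Since $v_\one(t)\to d\,\Omega$, the function $b(t):=\Tr[Bf(t)]=\<\Omega|v_B(t)\>$ satisfies
\begin{equation}\label{eq:b}
b(t)=t\Tr[BG]+o(t)\qquad(t\downarrow0).
\end{equation}

We now use the positivity of $H$. For $\lambda\ge0$ and $\epsilon>0$, closing the contour in the lower half-plane gives $\int e^{-i\lambda t}(t-i\epsilon)^{-2}dt=0$. The function $b$ is the Fourier transform of a finite measure on $[0,\infty)$, and $b(-t)=\overline{b(t)}$. Therefore
\[
0=\int_{-\infty}^\infty\frac{b(t)\,dt}{(t-i\epsilon)^2}=2\operatorname{Re}\int_0^\infty\frac{b(t)\,dt}{(t-i\epsilon)^2}.
\]
As $\epsilon\to0$, the range $t\ge1$ contributes $O(1)$. On $[0,1]$, we have $\int_0^1t(t-i\epsilon)^{-2}dt=\ln(1/\epsilon)+O(1)$, while the remainder in Eq.~\eqref{eq:b} contributes $o(\ln(1/\epsilon))$. Dividing by $\ln(1/\epsilon)$, we conclude that
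\[
0=2\operatorname{Re}\Tr[BG]=-\Tr[BR].\qedhere
\]
\end{proof}

The obstruction at long times is Kh\-al\-fin's argument~\cite{Khalfin,Beau}, applied to the transient subspace.

\begin{lemma}\label{lem:long}
If a stable model reproduces $\mN^t=e^{t\mL}$ on $[T,\infty)$, then $\mL$ has a faithful stationary state.
\end{lemma}

\begin{proof}
The long-time average $\bar\rho$ of $\mN^t(\one/d)$ is stationary. Suppose that the projection $Q$ onto its kernel is nonzero. The operator $Q_t:=\mN^{t*}(Q)$ satisfies $0\le Q_t\le\one$ and $\Tr[\bar\rho\,Q_t]=0$, so $Q_t\le Q$. By the semigroup law $Q_t$ is nonincreasing, and its limit has trace $d\Tr[\bar\rho\,Q]=0$. Thus $Q_{t_0}\le Q/2$ for some $t_0$, and $Q_{nt_0}\le2^{-n}Q$.

Take a unit vector $\psi$ in the range of $Q$, and put $\varphi(t)=\<\psi|f(t)|\psi\>$. For $t\ge T$ we have $|\varphi(\pm t)|^2\le\<\psi|Q_t|\psi\>$, so $\varphi$ decays exponentially in both directions. The energy distribution of $\psi\otimes\Omega$ then has a real-analytic density on $\mathbb{R}$. This density vanishes on the negative axis, and hence everywhere, which is absurd.
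\end{proof}

To apply the results of Section~\ref{sec:clocks}, we remove the free motion and consider
\begin{equation}\label{eq:M}
\mM^t:=e^{t\mL}\circ\mU^{-t}.
\end{equation}
This family is real-analytic, and all its derivatives are bounded on $[0,\infty)$. The next lemma identifies its Kraus space. Its second part relies on the known asymptotics of semigroups with a faithful stationary state~\cite{Frigerio,CSU}, whose short proof we include.

\begin{lemma}\label{lem:kraus}
Let $\sA_0$ be the unital algebra generated by the operators $L_k(s)=e^{Gs}L_ke^{-Gs}$, $s\in\mathbb{R}$.
\begin{enumerate}
\item For every $t>0$, we have $e^{t\mL}\ge\Ad e^{Gt}$ and $\sK(e^{t\mL})=\sA_0\,e^{Gt}$.
\item If $\mL$ has a faithful stationary state, there is a unital algebra $\sA$ such that $\sK(\mM^t)=\sA$ for every $t>0$, and $\mM^t$ converges as $t\to\infty$ to a channel with Kraus space $\sA$.
\end{enumerate}
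\end{lemma}

\begin{proof}
(1) The Dyson series expresses $e^{t\mL}$ as the sum, over $n\ge0$ and $k_1,\dots,k_n$, of
\[
\int_{0\le s_1\le\dots\le s_n\le t}\Ad\!\big[L_{k_1}(s_1)\cdots L_{k_n}(s_n)\,e^{Gt}\big]\,d^ns .
\]
The term $n=0$ is $\Ad e^{Gt}$. An operator is orthogonal to $\sK(e^{t\mL})$ exactly when it is orthogonal to all the products in square brackets on the domains of integration. By analyticity, it is then orthogonal to them for all real $s_1,\dots,s_n$.

(2) Let $\sA$ be the unital $*$-algebra generated by the operators $u_sL_ku_s^\dag$, $s\in\mathbb{R}$, and let $\sA'$ be its commutant. Let $\mE$ be the spectral projection of $\mL^*$ belonging to the eigenvalues on the imaginary axis. Since the semigroup is bounded, these eigenvalues are semisimple, and $e^{t\mL^*}(\id-\mE)\to0$. By simultaneous Diophantine approximation, $e^{t_n\mL^*}\to\mE$ along some sequence $t_n\to\infty$. So $\mE$ is unital and completely positive, and preserves the faithful stationary state $\sigma$.

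We claim that the range of $\mE$ is $\sA'$. The algebra $\sA'$ is invariant under conjugation by $u_t$, and $\mL^*=i[H_0,\cdot\,]$ on it. Hence it is contained in the range. Conversely, $X_t=e^{t\mL^*}(X)$ satisfies
\[
\frac{d}{dt}\Tr[\sigma X_t^\dag X_t]=-\sum_k\Tr\!\big[\sigma\,[L_k,X_t]^\dag[L_k,X_t]\big].
\]
If $X=\mE(X)$, then $X_{t_n}\to X$, so the right-hand side vanishes identically. The same applies to $X^\dag$. Thus $X_t$ commutes with all $L_k$ and $L_k^\dag$, which gives $X_t=u_t^\dag Xu_t$. It follows that $X$ commutes with $u_tL_ku_t^\dag$ and with its adjoint for $t\ge0$, and by analyticity for all $t$. This proves the claim.

The map $\mM^{t*}(X)=u_tX_tu_t^\dag$ therefore fixes $\sA'$ pointwise, and converges to $\mE$. For $X\in\sA'$ it fixes $X$, $X^\dag$, and $X^\dag X$, so the Kraus operators of $\mM^t$ satisfy $\sum_a[K_a,X]^\dag[K_a,X]=0$. Hence $\sK(\mM^t)\subseteq\sA''=\sA$.

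Write $\sH_S=\bigoplus_i\sH_i\otimes\sH_i'$ with $\sA=\bigoplus_i\sL(\sH_i)\otimes\one$, and let $P_i$ project onto the summands. As $\mE$ is a conditional expectation onto $\sA'$, the limiting channel has the standard form~\cite{Wolf}
\[
\rho\mapsto\bigoplus_i\sigma_i\otimes\Tr_{\sH_i}[P_i\rho P_i]
\]
for some states $\sigma_i$. It fixes $\sigma>0$, so every $\sigma_i>0$. Its Kraus operators $\sigma_i^{1/2}|a\>\<b|\otimes\one$ thus span $\sA$. Consequently $\sK(\mM^t)=\sA$ for large $t$. By part (1), the dimension of $\sK(\mM^t)$ is the same for all $t>0$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hom}]
By Lemmas~\ref{lem:short} and~\ref{lem:span}, a stable model on $[0,T]$ implies condition~\eqref{eq:span}, which implies that $\mL$ is Poissonian. Together with Lemma~\ref{lem:long}, this proves necessity in all three cases. For sufficiency, Lemma~\ref{lem:hamiltonian} shows that it is enough to find a clocked family that equals $\id$ at $t=0$ and agrees with $\mM^t$ on the required interval.

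(1) Use the representation~\eqref{eq:poisson}, in which $G=-iH_0-\Gamma\one/2$. By Lemma~\ref{lem:kraus}(1),
\[
\mM^t\ge e^{-\Gamma t}\,\id,\qquad\sK(\mM^t)=\sA_0\qquad(t>0).
\]
Put $\mD=\mM^T$. The determinant of $J(\mM^t)$ restricted to $\sA_0$ is analytic in $t$ and positive for $t>0$, so it vanishes at most to a finite order at zero. Since the eigenvalues are bounded above, the smallest is at least a constant times $t^m$ on $[0,T]$, for some $m\ge1$. The mapping $\mM^{\min(t,T)}$ therefore satisfies the hypotheses of Lemma~\ref{lem:origin}.

(3) Keep the same representation. Lemma~\ref{lem:kraus}(2) now gives $\sA=\sA_0$, and shows that $\mM^t$ stays in a compact set of interior channels for $t\ge T$. By Eq.~\eqref{eq:interior}, $\mM^t\ge c\mD$ for these times. So $\mM^t$ itself satisfies the hypotheses of Lemma~\ref{lem:origin}.

(2) Use any representation~\eqref{eq:lindblad}, and put $w(t)=t^2/(t^2+\delta^2)$. By Lemma~\ref{lem:kraus}(2), for small $\delta$ the maps
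\[
\Psi^t:=\mM^t+\frac{\delta^2}{t^2}(\mM^t-\id),\qquad t\ge T/2,
\]
lie in a compact set of interior channels of $\sF(\sA)$. Let $\theta:\mathbb{R}\to[T/2,\infty)$ be smooth, constant for $t\le0$, and equal to $t$ for $t\ge T$. Lemma~\ref{lem:exact}(2) applies to $\Theta^t=\Psi^{\theta(t)}$. By switching, $w\Theta+(1-w)\,\id$ is clocked, with finite $N$th energy moment. It equals $\id$ at $t=0$ and $\mM^t$ for $t\ge T$.
\end{proof}

\subsection{The Bloch equations}

Both obstructions are already visible for a qubit. Let $H_0$ be proportional to the Pauli matrix $Z$, and take the jump operators
\[
\sqrt{\gamma_\downarrow}\,|0\>\<1|,\qquad\sqrt{\gamma_\uparrow}\,|1\>\<0|,\qquad\sqrt{\gamma_\phi}\,Z,
\]
with $\gamma_\downarrow+\gamma_\uparrow>0$. Then $R$ is diagonal, and is a multiple of $\one$ only for $\gamma_\downarrow=\gamma_\uparrow$. The span in Eq.~\eqref{eq:span} contains $Z$ exactly when $\gamma_\phi>0$. The unique stationary state is proportional to $\operatorname{diag}(\gamma_\downarrow,\gamma_\uparrow)$.

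\begin{corollary}\label{cor:bloch}
A stable model reproduces the Bloch equations on $[0,T]$ if and only if $\gamma_\phi>0$ or $\gamma_\downarrow=\gamma_\uparrow$. One reproduces them on $[0,\infty)$ if and only if, in addition, $\gamma_\downarrow\gamma_\uparrow>0$.
\end{corollary}

In terms of the relaxation times, at finite positive temperature ($0<\gamma_\uparrow<\gamma_\downarrow$) complete positivity allows $T_2\le2T_1$. Stability allows precisely $T_2<2T_1$, and the case of equality fails on every initial interval, however short.

\section{The inhomogeneous case}\label{sec:inhom}

Lemmas~\ref{lem:origin} and~\ref{lem:short} do not assume divisibility. They give the following necessary condition and sufficient conditions for general evolutions.

\begin{proposition}[Inhomogeneous case]\label{prop:inhom}
Let $(\mN^t)_{t\ge0}$ be a dynamical mapping with $\mN^t=\id+t\mL+o(t)$ as $t\to0$, where $\mL$ is a Lindblad generator.
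\begin{enumerate}
\item If the remainder is $O(t^2)$ and a stable model reproduces the mapping on some $[0,T]$, then $\mL$ is Poissonian.
\item If all canonical rates of $\mL$ are positive and $J(\mN^t)>0$ for $0<t\le T$, then a stable model reproduces the mapping on $[0,T]$.
\item If the hypotheses of (2) hold for every $T$, the mapping is uniformly continuous, and the smallest eigenvalue of $J(\mN^t)$ is bounded away from zero for $t\ge1$, then a stable model reproduces it on $[0,\infty)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (1) follows from Lemmas~\ref{lem:short} and~\ref{lem:span}. For the others, take $\sA=\sL(\sH_S)$ and $\mD(\rho)=\Tr[\rho]\,\one/d$. The compression of $J(\mL)$ to the kernel of $J(\id)$ is positive definite. By the Schur complement criterion, there are $\Gamma,\eta>0$ such that
\begin{equation}\label{eq:schur}
\Gamma\,\id+\mL\ge2\eta\,\mD .
\end{equation}
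They can be chosen to depend only on $d$, on an upper bound for $\|\mL\|$, and on a positive lower bound for the canonical rates. For small $t$, it follows that $\mN^t\ge(1-\Gamma t)\,\id+\eta t\,\mD$. Lemma~\ref{lem:origin} thus applies to $\mN^{\min(t,T)}$ in case (2), and to $\mN^t$ in case (3). Conclude by Lemma~\ref{lem:hamiltonian} with $H_0=0$.
\end{proof}

\begin{corollary}\label{cor:driven}
Let $(\mL_t)_{t\ge0}$ be a bounded continuous family of Lindblad generators, all of whose $d^2-1$ canonical rates are bounded away from zero. A stable model reproduces the resulting evolution for all $t\ge0$.
\end{corollary}

\begin{proof}
The evolution is Lipschitz, and Eq.~\eqref{eq:schur} holds for all $\mL_t$ with the same constants. Since $\mD\circ\mN^s=\mD$,
\begin{align*}
\mN^t&=e^{-\Gamma t}\,\id+\int_0^te^{-\Gamma(t-s)}(\Gamma\,\id+\mL_s)\circ\mN^s\,ds\\
&\ge\frac{2\eta}{\Gamma}\,(1-e^{-\Gamma t})\,\mD .
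\end{align*}
Proposition~\ref{prop:inhom}(3) applies.
\end{proof}

In particular, the semigroups admitting a stable model for all times contain an open and dense set of generators. In all these models, the guessing probability of every ensemble, with any ancilla, is nonincreasing forever.

Stability does not prevent information from returning either. Proposition~\ref{prop:inhom}(3) covers $a(t)\,\id+(1-a(t))\mD$ for every Lipschitz function with $a(0)=1$, $a'(0)<0$, and $0\le a(t)\le1-c\min(t,1)$ for some $c>0$. Trace distances are then multiplied by $a(t)$, which can rise and fall at will within these bounds.

\section{Memory in stable models}\label{sec:memory}

The models just constructed cannot be told apart from a memoryless process by observations at a single time. Our last result shows that this indistinguishability never survives interventions, whichever stable model is used. No assumption is made on the energy of the initial state.

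\begin{proposition}[No memoryless dissipation]\label{prop:memory}
Suppose that a stable model is memoryless on $[0,T]$, for some $T>0$, with a continuous family of Lindblad generators $(\mL_t)$. Then $\mL_t$ is Hamiltonian for every $t\in[0,T]$.
\end{proposition}

\begin{proof}
Fix a unit vector $\psi\in\sH_S$, and put $P=|\psi\>\<\psi|$ and $\Pi=P\otimes\one$. The function
\begin{align*}
\gamma(t)&:=-\<\psi|\mL_t(P)|\psi\>\\
&=\sum_k\big(\|L_{k,t}\psi\|^2-|\<\psi|L_{k,t}|\psi\>|^2\big)
\end{align*}
is continuous and nonnegative. We show that it vanishes. Since $\psi$ is arbitrary, every jump operator $L_{k,t}$ is then a multiple of the identity, which is the claim.

For $\operatorname{Im}z\le0$, consider the vectors
\[
Z_n(z):=\big(\Pi\,e^{-izH/n}\big)^n(\psi\otimes\Omega).
\]
They have norm at most one, are continuous in the closed lower half-plane, and are analytic in its interior. We compute their limit in two ways.

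\textit{Real times.} Fix $t\in(0,T]$ and an integer $\ell\ge1$. The overlap $\<Z_n(t)|Z_{n\ell}(t)\>$ is the trace of an expression of the form~\eqref{eq:regression}. The interventions are left multiplication $\mI(X)=PX$ at every multiple of $t/(n\ell)$, together with right multiplication by $P$ at every multiple of $t/n$. Since $PXP=\<\psi|X|\psi\>P$, the overlap factorizes as $a_1\cdots a_n$, with one factor for each interval of length $t/n$.

Within the $j$th interval, each of the $\ell$ steps acts on the range of $\mI$ as
\[
\id+\frac{t}{n\ell}\big(\mI\circ\mL_{jt/n}+o(1)\big).
\]
Here $o(1)$ tends to zero as $n\to\infty$, uniformly in $j$ and $\ell$, because $\mL_t$ is uniformly continuous on $[0,T]$. Multiplying the steps gives $a_j=1-(t/n)\gamma(jt/n)+o(1/n)$. Therefore
\[
\<Z_n(t)|Z_{n\ell}(t)\>\longrightarrow\exp\Big(-\int_0^t\gamma(s)\,ds\Big),
\]
uniformly in $\ell\ge1$. Along the powers of two, $Z_n(t)$ is thus a Cauchy sequence, and its limit $Z(t)$ satisfies
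\begin{equation}\label{eq:zeno}
\|Z(t)\|^2=\exp\Big(-\int_0^t\gamma(s)\,ds\Big).
\end{equation}

\textit{Imaginary times.} Restrict the quadratic form $\|H^{1/2}\phi\|^2$ to those vectors of its domain that lie in the range of $\Pi$. The restriction is closed, though not necessarily densely defined. Let $\Pi'$ project onto the closure of its domain, and let $H'\ge0$ be the associated self-adjoint operator on the range of $\Pi'$. Put
\[
Z_\infty(z):=e^{-izH'}\Pi'(\psi\otimes\Omega).
\]
Kato's product formula~\cite{Kato} gives $Z_n(-is)\to Z_\infty(-is)$ for every $s>0$.

For completeness, here is the argument in this case. On the range of $\Pi$, the operators $A_n=n\,\Pi(\one-e^{-sH/n})\Pi$ satisfy $0\le A_n\le n$, and their forms increase to $s$ times the restricted form. The monotone convergence theorem for forms, which allows a non-densely defined limit~\cite{Simon}, gives $e^{-A_n}\to e^{-sH'}\Pi'$ strongly. Moreover, $(\one-A_n/n)^n-e^{-A_n}\to0$ in norm, because $(1-x/n)^n-e^{-x}\to0$ uniformly on $0\le x\le n$.

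\textit{Comparison.} For any vector $\chi$, Vitali's theorem shows that $\<\chi|Z_n(z)\>\to\<\chi|Z_\infty(z)\>$ throughout the open lower half-plane. These functions are the Poisson integrals of their uniformly bounded boundary values, and the Poisson kernels span a dense subspace of $L^1(\mathbb{R})$. The boundary values therefore converge in the weak-$*$ topology of $L^\infty(\mathbb{R})$. On $(0,T]$, a subsequence also converges boundedly and pointwise to $\<\chi|Z(t)\>$.

Letting $\chi$ range over a countable dense set, we get $Z(t)=Z_\infty(t)$ for almost all $t\in[0,T]$. But $\|Z_\infty(t)\|$ is constant for real $t$. By Eq.~\eqref{eq:zeno}, $\gamma$ vanishes on $[0,T]$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Propositions~\ref{prop:hom}--\ref{prop:memory} show that a lower bound on the energy treats the two notions connected in Ref.~\cite{BD} very differently. Monotonic loss of information is compatible with it, for generic Lindblad equations exactly and for all times. Absence of memory, with a continuous generator, is compatible with it only when no information is lost. Divisible processes with memory were known to exist~\cite{Milz}. Proposition~\ref{prop:memory} says that every stable model of such a dissipative equation is one of them.

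The closest earlier result is the dephasing model of Burgarth and Facchi~\cite{BF}. Pure dephasing of a qubit is Poissonian and preserves the maximally mixed state, so it is an instance of Proposition~\ref{prop:hom}(3). Their model already uses the freedom to shift the energy separately in different sectors of the environment, which also underlies our mixtures of clocks. The necessity of a faithful stationary state is essentially Khalfin's theorem. What is new, to our knowledge, is the obstruction~\eqref{eq:span} and the fact that no further obstruction exists. In particular, nonexponential tails do not follow from a lower bound on the energy alone. By Proposition~\ref{prop:hom}(2), relaxation to a faithful state can follow a semigroup exactly after an arbitrarily short transient, with finite mean energy and variance.

The transient cannot be removed at finite energy. If all initial states have finite mean energy, then $f(t)=\one-it\bar H+o(t)$ with $\bar H$ Hermitian. The completely positive map $\mN^t-\Ad f(t)$ then has norm $\|\one-f(t)^\dag f(t)\|=o(t)$, so the initial generator is Hamiltonian. This is the familiar mechanism behind the Zeno effect~\cite{MS}. For dissipative generators, any model as in parts (1) and (3) of Proposition~\ref{prop:hom} therefore has initial states of infinite mean energy.

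For the same reason, Proposition~\ref{prop:memory} is of interest mainly because it needs no energy condition. Product formulas for positive Hamiltonians have been applied to Zeno dynamics~\cite{EI} and to dynamical decoupling~\cite{ABFH} under assumptions on form domains. In our proof, the Markov property itself supplies the convergence at real times. The failure of the regression formula for baths in thermal equilibrium is also well known~\cite{FO}.

We close with the limits of these results. The environment is assumed to start in a density operator on a space where the energy is bounded below. An infinite bath at positive temperature is not of this kind, and the negative results do not apply to it. The positive results are existence theorems, and we do not claim that the interactions are local or simple.

Finally, the classification is complete only for semigroups. In the time-dependent case, some hypothesis on the noise is certainly needed. If $\mN^t=\Ad v_t$ is unitary, then $e^{-iHt}(\psi\otimes\Omega)=v_t\psi\otimes\Omega_t$, so that $f(t-s)=\<\Omega_s|\Omega_t\>\,v_s^\dag v_t$. For small $t-s$ this forces $\Ad(v_s^\dag v_t)$ to depend only on $t-s$, and the evolution is a semigroup. Noiseless time-dependent driving is thus never exactly autonomous, whereas by Corollary~\ref{cor:driven} bounded continuous driving becomes so after adding arbitrarily weak depolarizing noise. Locating the boundary between these two situations remains open.

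\begin{thebibliography}{99}
\bibitem{GKS} V. Gorini, A. Kossakowski, and E. C. G. Sudarshan, J. Math. Phys. \textbf{17}, 821 (1976).
\bibitem{Lindblad76} G. Lindblad, Commun. Math. Phys. \textbf{48}, 119 (1976).
\bibitem{RHP} \'A. Rivas, S. F. Huelga, and M. B. Plenio, Rep. Prog. Phys. \textbf{77}, 094001 (2014).
\bibitem{BLP} H.-P. Breuer, E.-M. Laine, and J. Piilo, Phys. Rev. Lett. \textbf{103}, 210401 (2009).
\bibitem{BD} F. Buscemi and N. Datta, \textit{Equivalence between divisibility and monotonic decrease of information in classical and quantum stochastic processes}, Phys. Rev. A \textbf{93}, 012101 (2016), arXiv:1408.7062.
\bibitem{Davies} E. B. Davies, \textit{Quantum Theory of Open Systems} (Academic Press, London, 1976).
\bibitem{HP} R. L. Hudson and K. R. Parthasarathy, Commun. Math. Phys. \textbf{93}, 301 (1984).
\bibitem{Gregoratti} M. Gregoratti, Commun. Math. Phys. \textbf{222}, 181 (2001).
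\bibitem{vomEnde1} F. vom Ende, \textit{Quantum-dynamical semigroups and the church of the larger Hilbert space}, arXiv:2211.08351.
\bibitem{Amato} G. Amato, H.-P. Breuer, and B. Vacchini, \textit{Microscopic modelling of general time-dependent quantum Markov processes}, arXiv:1903.06128.
\bibitem{Dive} B. Dive, F. Mintert, and D. Burgarth, \textit{Quantum simulations of dissipative dynamics: time-dependence instead of size}, arXiv:1503.01010.
\bibitem{vomEnde2} F. vom Ende, \textit{Finite-dimensional Stinespring curves can approximate any dynamics}, arXiv:2306.03667.
\bibitem{BFH} D. Burgarth, P. Facchi, and R. Hillier, \textit{Control of quantum noise: on the role of dilations}, Ann. Henri Poincar\'e \textbf{24}, 325 (2023).
\bibitem{Khalfin} L. A. Khalfin, Sov. Phys. JETP \textbf{6}, 1053 (1958).
\bibitem{Beau} M. Beau, J. Kiukas, I. L. Egusquiza, and A. del Campo, Phys. Rev. Lett. \textbf{119}, 130401 (2017).
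\bibitem{BF} D. Burgarth and P. Facchi, \textit{Positive Hamiltonians can give purely exponential decay}, Phys. Rev. A \textbf{96}, 010103(R) (2017).
\bibitem{Lindblad79} G. Lindblad, Commun. Math. Phys. \textbf{65}, 281 (1979).
\bibitem{Pollock} F. A. Pollock, C. Rodr\'iguez-Rosario, T. Frauenheim, M. Paternostro, and K. Modi, Phys. Rev. Lett. \textbf{120}, 130405 (2018).
\bibitem{Howland} J. S. Howland, Math. Ann. \textbf{207}, 315 (1974).
\bibitem{NC} M. A. Nielsen and I. L. Chuang, Phys. Rev. Lett. \textbf{79}, 321 (1997).
\bibitem{Frigerio} A. Frigerio, Commun. Math. Phys. \textbf{63}, 269 (1978).
\bibitem{CSU} R. Carbone, E. Sasso, and V. Umanit\`a, Ann. Henri Poincar\'e \textbf{14}, 681 (2013).
\bibitem{Wolf} M. M. Wolf, \textit{Quantum Channels and Operations: Guided Tour}, lecture notes (2012).
\bibitem{Kato} T. Kato, \textit{Trotter's product formula for an arbitrary pair of self-adjoint contraction semigroups}, in \textit{Topics in Functional Analysis} (Academic Press, New York, 1978), p.~185.
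\bibitem{Simon} B. Simon, \textit{A canonical decomposition for quadratic forms with applications to monotone convergence theorems}, J. Funct. Anal. \textbf{28}, 377 (1978).
\bibitem{Milz} S. Milz, M. S. Kim, F. A. Pollock, and K. Modi, Phys. Rev. Lett. \textbf{123}, 040401 (2019).
\bibitem{MS} B. Misra and E. C. G. Sudarshan, J. Math. Phys. \textbf{18}, 756 (1977).
\bibitem{EI} P. Exner and T. Ichinose, Ann. Henri Poincar\'e \textbf{6}, 195 (2005).
\bibitem{ABFH} C. Arenz, D. Burgarth, P. Facchi, and R. Hillier, J. Math. Phys. \textbf{59}, 032203 (2018).
\bibitem{FO} G. W. Ford and R. F. O'Connell, Phys. Rev. Lett. \textbf{77}, 798 (1996).
\end{thebibliography}

\end{document}
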